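\documentclass[oneside,a4paper,reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\PoA}{\mathsf{PoA}}
\newcommand{\cC}{\mathcal C}
\newcommand{\sN}{\mathsf N}
\newcommand{\sA}{\mathsf A}
\newcommand{\sF}{\mathsf F}
\newcommand{\sL}{\mathsf L}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Networks with polynomially many breakpoints]{The Two-Terminal Networks on Which Affine Routing Games Have Polynomially Many Breakpoints}
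\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a nonatomic routing game with one origin-destination pair and affine costs, the price of anarchy is a differentiable function of the demand except at breakpoints, where the set of shortest paths changes. With $m$ links there are at most $m$ breakpoints on series-parallel networks, and there can be exponentially many in general. We determine exactly which topologies keep this number polynomial. A topology is an undirected two-terminal graph, and each of its edges may carry any number of links in either direction. We prove that a class of topologies has polynomially many breakpoints if and only if, for some $k$, its members exclude four explicit minors, each made of $k$ Wheatstone bridges. The same condition characterizes the classes on which the price of anarchy has polynomially many kinks. On these classes the whole curve and its maximum can be computed in polynomial time from rational costs. Every other minor-closed class has games with $m^{\Omega(\log m)}$ kinks, and this gap is sharp.
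\end{abstract}

\maketitle

\section{Introduction}

In a nonatomic routing game a continuum of drivers travels through a congested network, and at a Wardrop equilibrium each driver takes a shortest path. The price of anarchy (PoA) compares the resulting total delay with the least possible one. For affine costs it never exceeds $4/3$ \citep{RT}, and in a fixed network it tends to $1$ in light and in heavy traffic \citep{CCMS}. At intermediate demands, computations show an irregular curve with many corners \citep{YGJ,OCW}.

\citet{CDS} explained this picture for one origin-destination pair and affine costs. The demand axis is divided by finitely many \emph{breakpoints}, at which the set of shortest paths changes. Between two of them the equilibrium is affine and the PoA is differentiable, and the maximum of the PoA is found at a breakpoint. The number of breakpoints therefore measures how complicated the curve is, and how many demands must be examined to find the worst one. They showed that series-parallel networks have at most as many breakpoints as links. At the other extreme, nested Wheatstone networks have exponentially many \citep{KW}.

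A single Wheatstone bridge is enough to take a network out of the series-parallel class. In this paper we determine how far beyond that class one can go while the number of breakpoints stays polynomial.

\subsection{Our contribution}

We consider affine games with one origin-destination pair. The topology of a game is an undirected two-terminal graph. Each edge may carry several links, in either direction, and the size of the game is its number $m$ of links.

We single out four ways of assembling $k$ Wheatstone bridges: nesting them through the bridge, nesting them through an arm, placing them side by side, and placing them end to end. The \emph{Wheatstone number} of a graph is the largest $k$ for which it has one of these four graphs as a minor. Series-parallel networks have Wheatstone number zero.

Our main result, Theorem~\ref{th:main}, says that a class of topologies has polynomially many breakpoints if and only if its Wheatstone number is bounded. The same holds for the kinks of the PoA. No assumption is made on the class. When the Wheatstone number is bounded and the costs are rational, the entire PoA curve and its maximum can be computed in polynomial time (Corollary~\ref{co:alg}).

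For minor-closed classes we also obtain a gap (Theorem~\ref{th:gap}). Either the number of breakpoints is polynomial, or there are games whose PoA has $m^{\Omega(\log m)}$ kinks. The rate $m^{\Theta(\log m)}$ is attained by the networks that fall apart into paths when the origin and the destination are removed. One of the four obstructions is an ordinary ladder, so even outerplanar networks can have superpolynomially many kinks.

The lower bounds use parallel links, and they count points of nondifferentiability of the PoA rather than local maxima. The degree of the polynomial in the upper bound grows very fast with the Wheatstone number, and we do not try to optimize it.

\subsection{Related work}

The results of \citet{CDS} have been extended to several commodities by \citet{CDS2} and \citet{WSW}. \citet{DA} showed that the affine description of the PoA between breakpoints fails for quartic costs, and \citet{VC} related breakpoints to Braess's paradox. These papers study the behavior at a breakpoint or between two of them. The exponential example of \citet{KW} is a relative of the network of \citet{Za} for the successive shortest path algorithm. Series-parallel networks are characterized by the absence of a Wheatstone bridge \citep{Du}, and \citet{Mi} characterized them by the absence of Braess's paradox. As in his work, our topologies are undirected. To our knowledge the topologies with polynomially many breakpoints had not been characterized.

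Our graph-theoretic argument uses the theorem of \citet{HJMSW} on graphs without a long ladder minor. Its plan, which is to pass to $3$-connected pieces and to treat ladders and fans separately, follows the work of \citet{FHJM} on the $\ell_\infty$-dimension of graphs. Chains of copies of $K_4$ and a ladder-like graph occur among their obstructions too, although their list differs from ours.

The rate $m^{\Theta(\log m)}$ is familiar from parametric shortest paths \citep{Gu,Ca,MS}. There the parameter enters the cost of every edge, whereas here the costs are fixed and only the demand moves. Our lower bound shares with those constructions a recursion on the digits of the parameter. It also uses the idea of computing a quantity and then undoing the computation, which comes from reversible computing \citep{Be}. The matching upper bound is a halving argument in the spirit of \citet{Gu}.

\subsection{Organization of the paper}

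Section~\ref{se:model} presents the model and states the two theorems. Section~\ref{se:structure} describes the graphs with bounded Wheatstone number, and Section~\ref{se:upper} derives the polynomial bound. Section~\ref{se:lower} constructs games with many breakpoints and completes the characterization. Section~\ref{se:examples} gives examples and proves that the gap is sharp.

\section{The model and the main results}\label{se:model}

\subsection{Equilibria and breakpoints}

A \emph{game} is a directed multigraph, whose arcs we call \emph{links}, with an origin $O$, a destination $D\ne O$ reachable from $O$, and a continuous nondecreasing cost $c_e\colon[0,\infty)\to[0,\infty)$ for every link. It is \emph{affine} if $c_e(x)=a_ex+b_e$ with $a_e,b_e\ge0$. A demand $\mu>0$ is routed on simple $O$--$D$ paths and induces loads $x_e$. The Wardrop equilibria are the minimizers in
\[
V(\mu)=\min\sum_e C_e(x_e),\qquad C_e(x)=\int_0^x c_e(z)\,dz
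\]
\citep{BMW}. The equilibrium link costs $\tau_e(\mu)$ and the cost $\lambda(\mu)$ of a shortest path are uniquely defined and continuous, and $V$ is convex with $V'=\lambda$ \citep[Proposition~3.1]{CDS}. In particular, the load of an affine link with $a_e>0$ is unique and continuous.

The \emph{active network} at demand $\mu$ is the union of the shortest paths at equilibrium. A demand is a \emph{breakpoint} if the active network is constant just to its left and just to its right, and the two values differ.

Let $\widetilde V(\mu)$ be the minimum of $\sum_e x_ec_e(x_e)$, and let $\PoA(\mu)=\mu\lambda(\mu)/\widetilde V(\mu)$. If some path has identically zero cost, we put $\PoA\equiv1$. In an affine game, doubling all loads shows that
\begin{equation}\label{eq:scaling}
\widetilde V(\mu)=\tfrac12V(2\mu).
\end{equation}
Thus $\widetilde V$ is $C^1$, and $\PoA$ and $\lambda$ have the same \emph{kinks}, that is, points of nondifferentiability. An affine game has finitely many breakpoints, and $\lambda$ is affine between them \citep[Proposition~4.2]{CDS}. So every kink of $\PoA$ is a breakpoint.

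\subsection{The Wheatstone number}

A \emph{two-terminal graph} is a finite simple undirected graph with two distinguished vertices $O\neq D$. A game is \emph{on} $G$ if it has the same terminals and each link joins two adjacent vertices of $G$. A \emph{minor} of $G$ is obtained by deleting edges and nonterminal vertices, contracting edges without merging $O$ with $D$, and possibly exchanging the names $O$ and $D$. Parallel edges are merged, and a vertex contracted with a terminal becomes that terminal.

The \emph{Wheatstone graph} has four \emph{arms} $Op,Op',pD,p'D$ and the \emph{bridge} $pp'$. Each of the following graphs equals the Wheatstone graph for $k=1$ and is a minor of the next member of its family.
\begin{itemize}
\item The \emph{nested graph} $\sN_k$ is obtained from the Wheatstone graph by substituting $\sN_{k-1}$ for the bridge, where $\sN_0$ is the edge $OD$.
\item The \emph{arm tower} $\sA_k$ is obtained in the same way by substituting for an arm at $O$. Explicitly, it has vertices $O$, $c_0,\dots,c_k=D$ and $y_1,\dots,y_k$. It consists of the edge $Oc_0$, the triangles $c_{j-1}y_jc_j$, and the edges $Oy_j$. Its bridges are the edges $c_{j-1}y_j$.
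\item The \emph{double fan} $\sF_k$ consists of a path $v_0\dots v_k$ all of whose vertices are joined to both $O$ and $D$. Its bridges are the edges of the path.
\item The \emph{ladder} $\sL_k$ consists of two paths $Op_1\dots p_kD$ and $Op'_1\dots p'_kD$ and the bridges $p_jp'_j$.
\end{itemize}

\begin{definition}
The \emph{Wheatstone number} $\omega(G)$ is the largest $k\ge1$ such that one of $\sN_k,\sA_k,\sF_k,\sL_k$ is a minor of $G$. It is $0$ if there is no such $k$.
\end{definition}

\begin{theorem}\label{th:main}
For every class $\cC$ of two-terminal graphs the following are equivalent.
\begin{enumerate}[(a)]
\item The number of breakpoints of affine games on graphs of $\cC$ is bounded by a polynomial in the number of links.
\item The number of kinks of $\PoA$ in affine games on graphs of $\cC$ is bounded by a polynomial in the number of links.
\item The Wheatstone number is bounded on $\cC$.
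\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:gap}
\begin{enumerate}[(a)]
\item There is an absolute constant $c>0$ with the following property. If $\cC$ is closed under minors and has unbounded Wheatstone number, then for every large $m$ some affine game with at most $m$ links on a graph of $\cC$ has a $\PoA$ with at least $m^{c\log m}$ kinks.
\item The graphs $G$ such that $G-\{O,D\}$ is a disjoint union of paths form a minor-closed class with unbounded Wheatstone number. Affine games with $m\ge2$ links on these graphs have $m^{O(\log m)}$ breakpoints.
\end{enumerate}
\end{theorem}

\subsection{Circuits}

Both directions of the proof are easier without sign constraints. A \emph{law} is an increasing piecewise affine bijection of $\R$ with finitely many pieces. A \emph{circuit} is a connected two-terminal multigraph in which each edge $e$ has a reference orientation, from $v$ to $w$ say, and a law $\varphi_e$. Given vertex potentials $T$ with $T_O=0$, the edge has \emph{tension} $t_e=T_w-T_v$ and \emph{flow} $\varphi_e(t_e)$. Reversing the orientation replaces $\varphi_e(t)$ by $-\varphi_e(-t)$.

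A \emph{state} is a choice of potentials for which flow is conserved at all nonterminal vertices. For each $u\in\R$ there is exactly one state with $T_D=u$. It minimizes the strongly convex \emph{energy} $\sum_e\int_0^{t_e}\varphi_e$, and it is continuous and piecewise affine in $u$. Its flow value is the derivative of the minimal energy, so it is again a law as a function of $u$. For these standard facts see \citet{Ro}.

Each edge of a circuit comes with a nonempty finite set of \emph{thresholds} that contains the kinks of $\varphi_e$. The \emph{size} of the circuit is the total number of thresholds. A varying tension \emph{crosses no threshold} if it never takes values strictly on both sides of one of its thresholds.

\begin{definition}
A nonempty finite set $\Theta\subset\R$ is \emph{adapted} to a circuit if, as $u$ ranges over any component of $\R\setminus\Theta$, every tension is affine in $u$ and crosses no threshold. The \emph{complexity} of the circuit is the least cardinality of an adapted set.
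\end{definition}

\section{Graphs with bounded Wheatstone number}\label{se:structure}

Fix $k\ge1$. Call a two-terminal graph $H$ \emph{rigid} if $OD$ is not an edge of $H$ and $H^+=H+OD$ is $3$-connected. We use the decomposition into $3$-connected components \citep{Tu} in the following form. Consider the connected two-terminal multigraphs in which every edge lies on an $O$--$D$ path. Each of them is a single edge, or a series or parallel composition of two smaller ones, or the result of substituting smaller ones for the edges of a rigid graph. We call the last operation a \emph{rigid step}. Every rigid graph met in the recursive decomposition of $G$ is a minor of $G$.

We show that if $\omega(G)<k$, then rigid steps are nested to bounded depth, and the rigid graphs have no long paths except along fans.

\subsection{Towers}

A \emph{tower} of height $0$ is the edge $OD$. A tower of height $h$ is a Wheatstone graph with a tower of height $h-1$ substituted for any one of its five edges.

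\begin{lemma}\label{le:tower}
A tower of height $3k$ has Wheatstone number at least $k$.
\end{lemma}

\begin{proof}
Going inwards, name the terminals of the successive towers so that a substituted arm keeps the name of its terminal end. Each level then uses the bridge, an arm at its origin, or an arm at its destination, and some $k$ levels are of the same type. Any other level can be removed: take a path between its terminals that runs through the substituted edge from the inner origin to the inner destination, contract the other edges of this path, and delete the rest of the level. What remains is $\sN_k$ or $\sA_k$, up to exchanging the terminals.
\end{proof}

A \emph{theta} is a union of three internally disjoint paths with the same ends, called its branches. An \emph{ear} is a path that joins inner vertices of two different branches and is otherwise disjoint from the theta. A theta with an ear is a subdivision of $K_4$, and edges $e_0,e$ on different branches lie on different subdivided edges. Hence:
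\begin{itemize}
\item[$(*)$] after deleting $e_0$ and taking its ends as terminals, the graph can be contracted to a Wheatstone graph that has $e$ among its five edges.
\end{itemize}

\begin{proposition}\label{pr:depth}
If $\omega(G)<k$, then fewer than $3k$ rigid steps are nested in the decomposition of $G$.
\end{proposition}

\begin{proof}
Let $e$ be an edge of a rigid graph $H$. Take a cycle of $H^+$ through $OD$ and $e$. Deleting these two edges from the cycle leaves two paths, and since $H^+$ is $3$-edge-connected they are joined by a path of $H-e$. This gives a theta with $OD$ and $e$ on different branches. At least two branches have inner vertices, and removing the two ends of the theta does not disconnect $H^+$. So there is an ear. By $(*)$, $H$ has a Wheatstone minor that retains $e$.

Each part of a series or parallel composition is a minor of the composition. By induction, $h$ nested rigid steps give a tower of height $h$ as a minor. Now apply Lemma~\ref{le:tower}.
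\end{proof}

\subsection{Rigid graphs}

\begin{lemma}\label{le:grid}
There is $n=n(k)$ such that no rigid graph $H$ with $\omega(H)<k$ contains a subdivision of the $2\times n$ grid.
\end{lemma}

\begin{proof}
Suppose that $H$ contains such a subdivision $\Lambda_0$, with two rails and $n$ rungs, where $n$ is large. Give \emph{position} $i$ to the vertices of the $i$th rung, and position $i+\frac12$ to the rail vertices strictly between rungs $i$ and $i+1$. Put $K=k+2$.

\emph{Attaching the terminals.} By Menger's theorem there are two disjoint paths from $\{O,D\}$ to $\Lambda_0$, which meet it only in their last vertices $x,y$. They do not use the edge $OD$. Suppose that $K$ rungs have positions strictly between those of $x$ and $y$. Contract the part of $\Lambda_0$ up to the first of these rungs into one terminal, and the part from the last of them onwards into the other. This gives $\sL_k$, a contradiction.

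Hence, after reversing $\Lambda_0$ if necessary, at least $(n-K-1)/2$ rungs lie beyond both $x$ and $y$. Let $i$ be the first of them. The part of $\Lambda_0$ at positions at most $i$ is $2$-connected, so it contains disjoint paths from $\{x,y\}$ to the ends of rung $i$. We obtain a subgraph $\Lambda$ formed by two disjoint rails, which start at $O$ and $D$, and by the rungs beyond $i$. Renumber these rungs from $1$, and give position $\frac12$ to the rail vertices before the first one.

\emph{Jumps are short.} A \emph{jump} is a path of $H$ whose ends lie in $\Lambda$ and which has no other vertex and no edge in $\Lambda$. Suppose that $K$ rungs lie strictly between the ends of a jump, and let $x$ be its earlier end. By symmetry assume that $x$ is not on the rail of $D$. Contract into $O$ a path from $O$ to $x$ along the rail of $O$ and possibly part of a rung, together with the jump and the part of $\Lambda$ from the last of the $K$ rungs onwards. Contract into $D$ the first of the $K$ rungs and the rail of $D$ up to it. This again gives $\sL_k$. So the positions of the ends of any jump differ by at most $K$.

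\emph{Short jumps give a tower.} Let $j\in\{4K,8K,\dots,12kK\}$. Removing the ends of rung $j$ divides $\Lambda$ into the earlier part, the later part, and the interior of the rung, which may be empty. It does not disconnect $H^+$. A shortest path between two of these three sets, avoiding the ends of the rung, is a jump. Its ends have positions in $[j-K,j+K]$. The jumps chosen for different $j$ are disjoint, since otherwise their union would contain a jump that is too long. If an end of the jump is an inner vertex of a rung other than $j$, prolong the jump along that rung to a rail.

Take the rails between positions $j-2K$ and $j+2K$, together with rung $j$, and join the two rails by an auxiliary edge at each end. This is a theta with the auxiliary edges on different branches, and the prolonged jump is an ear. By $(*)$ it contracts to a Wheatstone graph whose terminals are the ends of the first auxiliary edge and which contains the second. Consecutive pieces share only the ends of an auxiliary edge. The rails join the first auxiliary edge to the terminals, and a rung can replace the last one. So $H$ has a tower of height $3k$ as a minor, contrary to Lemma~\ref{le:tower}.
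\end{proof}

An edge of a rigid graph $H$ is a \emph{rim edge} if its ends are nonterminal vertices of degree $3$ with a common neighbor, the \emph{hub}, of degree at least $4$ in $H^+$. The \emph{weight} of a path is the number of its edges that are not rim edges.

We need the following result of \citet[Theorem~1]{HJMSW}. For every $n$ there is $d$ such that every graph with no subdivision of the $2\times n$ grid has a vertex coloring with $d$ colors in which each connected subgraph without a cutvertex contains some color exactly once.

\begin{proposition}\label{pr:weight}
There is $w=w(k)$ such that every path in a rigid graph $H$ with $\omega(H)<k$ has weight at most $w$.
\end{proposition}

\begin{proof}
By Lemma~\ref{le:grid}, the graph $H_0=H-\{O,D\}$ has a coloring as above with $d=d(k)$ colors. Fix an integer $\ell$ that is large in terms of $k$ and $d$. Suppose that $H$, and hence $H_0$, has a path $P$ of very large weight.

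\emph{Step 1: many cutvertices.} We claim that there are a set $X_0$ of at most $d$ vertices, a subpath $Q$ of $P$ avoiding $X_0$, and vertices $c_0,\dots,c_\ell$ in this order on $Q$, with two properties. Each subpath $Q[c_{i-1},c_i]$ has weight at least $5$, and each $c_i$ separates, in $H_0-X_0$, the part of $Q$ before it from the part after it.

We prove this by induction on $d$, for any graph with such a coloring and any set of edges counted in the weight. The case $d=0$ is vacuous. The path $P$ splits into subpaths lying in distinct blocks. If $5\ell$ of them have positive weight, take $X_0=\emptyset$ and choose the $c_i$ among their ends. Otherwise one of them, lying in a block $B$, still has very large weight. Remove from $B$ a vertex $v$ whose color is unique in $B$. Apply the induction hypothesis to $B-v$ and to the heavier remaining part of the subpath, and add $v$ to the resulting set. The separation property persists in the whole graph, because a path between two vertices of a block stays in that block. This proves the claim.

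Put $X=X_0\cup\{O,D\}$. For $i<j$ let $Z(i,j)$ be the component of $H-X-\{c_i,c_j\}$ that contains the inner vertices of $Q[c_i,c_j]$. By the separation property it contains no other vertex of $Q$. Nested index intervals give nested sets, and nonoverlapping intervals give disjoint sets. The neighbors of $Z(i,j)$ lie in $X\cup\{c_i,c_j\}$, and at least one is in $X$ because $H^+$ is $3$-connected.

\emph{Step 2: every $Z(i,i+k+2)$ has two neighbors in $X$.} Suppose that $a$ is the only one, and shift the indices so that $i=0$. For $1\le j\le k+2$, the neighbors of $Z_j=Z(j-1,j)$ are exactly $c_{j-1}$, $c_j$ and $a$. Let $H_j$ be the subgraph induced by $Z_j\cup\{c_{j-1},c_j\}$. Since $H^+-a$ is $2$-connected, every vertex of $H_j$ lies on a $c_{j-1}$--$c_j$ path in $H_j$. So the blocks of $H_j$ form a chain from $c_{j-1}$ to $c_j$.

If all these blocks were edges, then $H_j$ would be the path $Q[c_{j-1},c_j]$. It would have at least four inner vertices, all of degree $3$ and adjacent to $a$. Its weight would then be at most $2$, which is false. So the chain has a $2$-connected block $B$, entered at $b$ and left at $b'$. As $\{b,b'\}$ does not disconnect $H^+$, some $y\in B-\{b,b'\}$ is adjacent to $a$. Any three vertices of a $2$-connected graph can be made the three corners of a triangle by deletions and contractions. Thus $H_j$ yields a triangle $c_{j-1}y_jc_j$ with $y_j$ adjacent to $a$.

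Take two disjoint paths from $\{O,D\}$ to $\{a,c_0,c_{k+2}\}$, each stopped at its first vertex in this set. They avoid $Z(0,k+2)$. If they end at $c_0$ and $c_{k+2}$, prolong the second through $Z_{k+2}$ to $a$. By symmetry we may now assume that they end at $c_0$ and $a$. The triangles from $H_1,\dots,H_k$, together with a path from $c_k$ to $a$ through $Z_{k+1}$, give the minor $\sA_k$. This is a contradiction.

\emph{Step 3: a double fan.} Since $|X|\le d+2$ and $\ell$ is large, there are $6k+14$ disjoint sets $Z(i,i+k+2)$ that are all adjacent to the same two vertices $a,b\in X$. Through each of them choose a \emph{leg}, that is, a path that leaves $Q$ at a vertex called its foot and ends at $a$ or $b$. Let the ends alternate in the order of the feet. Let $Y$ be the union of the legs and of the part of $Q$ between the first and last foot. Take two disjoint paths from $\{O,D\}$ to $Y$, which meet it only in their last vertices $x,y$.

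Divide the legs into consecutive groups of sizes $2,\,2k+2,\,2,\,2k+2,\,2,\,2k+2,\,2$. The \emph{territory} of a large group consists of its legs, without $a$ and $b$, and of the part of $Q$ strictly between the feet of the two legs next to the group. The three territories are disjoint, so one of them avoids $x$ and $y$. Delete it from $Y$ and add the edge $ab$. Two pieces of $Q$ remain. Each begins and ends at a foot and has legs to both $a$ and $b$, so the resulting graph is $2$-connected. It therefore contains two disjoint paths from $\{x,y\}$ to $\{a,b\}$, and these do not use $ab$.

We can thus contract $a$ and $b$ into the two terminals without touching the territory. Contracting its feet in consecutive pairs gives the minor $\sF_k$. This contradiction ends the proof.
\end{proof}

\section{A polynomial bound on the number of breakpoints}\label{se:upper}

\subsection{From games to circuits}

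\begin{lemma}\label{le:limit}
Consider a game whose costs are piecewise affine, with $M$ pieces in total, and whose underlying multigraph is connected. Suppose that every circuit of size $M$ on this multigraph has complexity at most $\nu$. Then at most $\nu$ demands divide $(0,\infty)$ into open intervals on which $\lambda$ and all the $\tau_e$ are affine. In particular the game has at most $\nu$ breakpoints.
\end{lemma}

\begin{proof}
For $\eps>0$ put $c_e^\eps(x)=c_e(x^+)+\eps x^+-x^-/\eps$, where $x^\pm=\max(\pm x,0)$. Give link $e$ the law $(c_e^\eps)^{-1}$, and take as thresholds the images under $c_e^\eps$ of $0$ and of the kinks of $c_e$. This is a circuit of size $M$. In its state of flow value $\mu$, the flow $x^\eps$ minimizes $\sum_e\int_0^{x_e}c_e^\eps$ among all signed flows of value $\mu$. The minimum $V^\eps(\mu)$ is convex in $\mu$, and its derivative is the potential of $D$.

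Fix $\mu>0$ and let $\eps\downarrow0$. We have $V^\eps(\mu)\le V(\mu)+O(\eps)$. A link with flow $x\ge0$ contributes at least $C_e(x)$, and one with flow $x<0$ contributes $c_e(0)x+x^2/(2\eps)\ge-\eps c_e(0)^2/2$. Hence the negative parts of $x^\eps$ tend to $0$. No directed cycle has positive flow on all its links, because its tensions add up to $0$. Flow decomposition then gives $|x_e^\eps|\le\mu+\sum_f(x_f^\eps)^-$.

Every cluster point $x$ of $x^\eps$ is therefore a nonnegative flow of value $\mu$ with $\sum_eC_e(x_e)\le V(\mu)$. Removing its cycles gives an equilibrium $x'\le x$ with $C_e(x'_e)=C_e(x_e)$, and so with $c_e(x'_e)=c_e(x_e)$, for all $e$. It follows that $c_e((x_e^\eps)^+)\to\tau_e(\mu)$ and $V^\eps(\mu)\to V(\mu)$. By convexity $(V^\eps)'(\mu)\to\lambda(\mu)$.

For each $\eps$, the functions $c_e((x_e^\eps)^+)$ and $(V^\eps)'$ of $\mu$ are affine between at most $\nu$ common points. Along a subsequence these points converge in $[0,\infty]$, which gives the first assertion. On each resulting open interval, the cost of a path minus $\lambda$ is affine and nonnegative. So it vanishes everywhere or nowhere, and the active network is constant.
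\end{proof}

\subsection{Chains}

Long fans can occur in a rigid graph of small Wheatstone number. The next lemma shows that they are harmless. Let $n\ge2$, and let $g_1,\dots,g_{n-1}$ be laws. Give each a nonempty finite set of thresholds containing its kinks, with $M$ thresholds in all. Consider the solutions $\eta\in\R^{n+1}$ of
\begin{equation}\label{eq:chain}
\eta_{j+1}=\eta_{j-1}+g_j(\eta_j),\qquad 0<j<n.
\end{equation}
The \emph{pattern} of a solution lists the signs, in $\{-,0,+\}$, of $\eta_j-\theta$ for all $j$ and all thresholds $\theta$ of $g_j$. The solutions with a given pattern form a convex set.

\begin{lemma}\label{le:chain}
The solutions of \eqref{eq:chain} whose pattern contains a zero are covered by $M^2$ lines. At most $6M^4$ patterns occur.
\end{lemma}

\begin{proof}
Two consecutive coordinates determine a solution. Fix a threshold $\theta$ of $g_j$, and parametrize the solutions with $\eta_j=\theta$ by $\eta_{j-1}$. Reading \eqref{eq:chain} forwards shows that $\eta_{j+1},\eta_{j+2},\dots$ are strictly increasing in the parameter. Reading it backwards shows that $\eta_{j-1},\eta_{j-2},\dots$ are alternately strictly increasing and strictly decreasing. So every other threshold is met at most once along this curve. The curve thus consists of at most $M$ straight pieces and carries fewer than $2M$ patterns. There are $M$ such curves.

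Now parametrize all solutions by $(\eta_0,\eta_1)$. The curves are covered by $M^2$ lines of this plane. The pattern is constant on each of the at most $(M^2+1)^2$ regions between these lines. A pattern without zeros occurs on an open set, hence on one of these regions. The total is at most $2M^2+(M^2+1)^2\le6M^4$.
\end{proof}

\subsection{Elimination of potentials}

\begin{lemma}\label{le:rigid}
For every $w$ there is $\gamma\ge1$ with the following property. If all paths in a rigid graph $H$ have weight at most $w$, then every circuit of size $M$ on $H$ has complexity at most $M^\gamma$.
\end{lemma}

\begin{proof}
If two rim edges meet at a vertex, then the hub of both is its third neighbor. So rim edges form paths and cycles, each with a common hub. A cycle is impossible, because its hub would be a cutvertex of $H^+$. Call a maximal path $c_1\dots c_r$ of rim edges a \emph{rim} if $r\ge3$, and call $\{c_2,\dots,c_{r-1}\}$ its \emph{interior}.

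Let $W$ be a set of nonterminal vertices. Let $S$ be a set of vertices, disjoint from $W\cup\{O\}$, such that all neighbors of $W$ lie in $S\cup\{O\}$. Potentials $y\in\R^S$ determine unique potentials on $W$ for which flow is conserved on $W$, and these are continuous in $y$. A family of hyperplanes of $\R^S$ \emph{controls} $W$ if, on each chamber of their arrangement, the potentials on $W$ are affine in $y$ and the tensions of the edges meeting $W$ cross no threshold. We use three rules.

(i) \emph{If disjoint, pairwise nonadjacent sets are controlled in $\R^S$, their union is controlled by the union of the families.} This is immediate.

(ii) \emph{The interior of a rim is controlled by $M^2$ hyperplanes.} Let $a$ be the hub, and let $f_i$ be the flow from $c_i$ to $c_{i+1}$. The sequence
\[
T_{c_1}-T_a,\ f_1,\ T_{c_2}-T_a,\ f_2,\ \dots,\ T_{c_r}-T_a
\]
satisfies \eqref{eq:chain}. The $g_j$ are alternately the inverse laws of the rim edges and the laws of the edges from $a$ to the interior. Project the lines of Lemma~\ref{le:chain} to the first and last coordinates. This gives $M^2$ hyperplanes of $\R^S$ outside which no threshold is attained. The pattern is constant on each chamber. So the graph of the solution over the chamber is convex, which means that the solution is affine there.

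(iii) \emph{Let $v\notin W\cup S$ be a nonterminal vertex whose neighbors lie in $W\cup S\cup\{O\}$. If $N$ hyperplanes of $\R^{S\cup\{v\}}$ control $W$, then at most $(N+M+1)^{|S|+2}$ hyperplanes of $\R^S$ control $W\cup\{v\}$.} First add the hyperplanes on which an edge from $v$ to $S\cup\{O\}$ is at a threshold. We now have at most $N+M$ hyperplanes $\{h=0\}$ and at most $(N+M+1)^{|S|+1}$ closed chambers. On a closed chamber $C$ the net inflow at $v$ is affine, and it is strictly increasing in $T_v$ because the energy is strongly convex. So it vanishes exactly when $T_v=z_C(y)$, for an affine function $z_C$.

Take the zero sets of all the nonconstant functions $y\mapsto h(y,z_C(y))$. Let $y_0$ lie in an open chamber $\Omega$ of this new arrangement, and let $C$ contain $(y_0,T_v(y_0))$. Each $h(y,z_C(y))$ has constant sign on $\Omega$, so $(y,z_C(y))\in C$ for all $y\in\Omega$. By uniqueness $T_v=z_C$ on $\Omega$. This proves (iii).

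Form $H'$ from $H$ by deleting the interior of every rim $c_1\dots c_r$ and adding the edge $c_1c_r$. The new edges and the surviving rim edges form a matching. Since a path of $H'$ lifts to a path of $H$, it has at most $p=2w+2$ vertices. Take a depth-first search forest of $H'-\{O,D\}$. It has at most $p$ levels, and of two adjacent vertices one is an ancestor of the other. The ends and the hub of a rim form a triangle of $H'$. Assign the rim to the deepest nonterminal vertex of this triangle.

For a vertex $v$ of the forest, let $S_v$ consist of $D$ and the proper ancestors of $v$, so that $|S_v|\le p$. Let $W_v$ consist of $v$, its descendants, and the interiors of the rims assigned to these vertices. All neighbors of $W_v$ lie in $S_v\cup\{O\}$. The set $W_v\setminus\{v\}$ is the union of at most $M$ pairwise nonadjacent sets, namely the sets $W_{v'}$ for the children $v'$ of $v$ and the interiors assigned to $v$.

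By (i)--(iii), the number of hyperplanes needed at one level is at most a fixed polynomial in $M$ and in the number needed at the level below. After $p$ levels and a last use of (i), the set of all nonterminal vertices is controlled by polynomially many points of $\R^{\{D\}}$. With one arbitrary point added, they form an adapted set. Since $M\ge5$, its size is at most $M^\gamma$ for some $\gamma=\gamma(w)$.
\end{proof}

\begin{theorem}\label{th:upper}
For every $k\ge1$ there is $\beta=\beta(k)$ with the following property. If $\omega(G)<k$, then every game on $G$ whose costs are piecewise affine, with $M$ pieces in total, has at most $M^\beta$ breakpoints.
\end{theorem}

\begin{proof}
Discard the links and vertices that lie on no simple $O$--$D$ path, and decompose the underlying multigraph. By Proposition~\ref{pr:weight} and Lemma~\ref{le:rigid}, a single exponent $\gamma=\gamma(k)$ serves for all the rigid graphs that occur. We show by induction that a circuit of size $M$ on a part with at most $h$ nested rigid steps has complexity at most $M^{\gamma^h}$. This is clear for one edge.

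In a composition, replace each part by a single edge. Its law is the flow value of the part, and its thresholds form a smallest adapted set of the part. A set adapted to the reduced circuit is adapted to the original one. For two edges in series or in parallel, both tensions are strictly increasing in $u$, so the complexity is at most the size. If the parts have sizes $M_i$, we obtain $M_1^{\gamma^h}+M_2^{\gamma^h}\le M^{\gamma^h}$. In a rigid step we obtain $(\sum_iM_i^{\gamma^{h-1}})^\gamma\le M^{\gamma^h}$.

By Proposition~\ref{pr:depth} and Lemma~\ref{le:limit}, we may take $\beta=\gamma^{3k}$.
\end{proof}

\begin{corollary}\label{co:alg}
Fix $k$. For affine games with rational coefficients on graphs with $\omega(G)<k$, the functions $\lambda$ and $\PoA$ and the number $\max_\mu\PoA(\mu)$ can be computed exactly in polynomial time.
\end{corollary}

\begin{proof}
Delete the vertices that cannot be reached from $O$. Let $m$ be the number of links. By the preceding proof, $\lambda$ and all the $\tau_e$ are affine between at most $\nu=m^\beta$ exceptional demands. As in Lemma~\ref{le:limit}, the set of links on minimum-cost $O$--$D$ walks is constant between consecutive exceptional demands.

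At a rational demand $\mu_0$ we can find this set $E_0$ in polynomial time by convex quadratic programming \citep{KTK}. Consider the following linear system in $(\mu,x,T)$. The vector $x$ is a nonnegative flow of value $\mu\ge0$ supported on $E_0$, we have $T_O=0$, and $T_w-T_v\le c_e(x_e)$ for every link $e$ from $v$ to $w$, with equality on $E_0$. These are equilibrium conditions, so every solution with $\mu>0$ has $\lambda(\mu)=T_D$ and $\tau_e(\mu)=c_e(x_e)$. The feasible demands thus form a closed interval on which these functions are affine. Linear programming finds the interval and the functions, and their encoding length does not depend on $\mu_0$.

The interval contains $\mu_0$. If $\mu_0$ is not exceptional, it contains the whole open interval between the neighboring exceptional demands. Start with $\mu_0=1$, and repeat at the midpoint of an uncovered gap, or at distance $1$ from the end of an unbounded gap. After at most $2\nu+1$ rounds all demands are covered. Integrating $\lambda$ gives $V$, and \eqref{eq:scaling} gives $\PoA$. If there is no breakpoint, then $\PoA\equiv1$. Otherwise the maximum is attained at a breakpoint \citep[Corollary~4.5]{CDS}, and every breakpoint is an end of a computed interval.
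\end{proof}

\section{Networks with many breakpoints}\label{se:lower}

We say that an affine link $e$ \emph{switches $r$ times} if $a_e>0$ and there are demands $\mu_0<\dots<\mu_r$ at which its equilibrium load is alternately zero and positive. The aim of this section is the following result.

\begin{proposition}\label{pr:lower}
Let $J\ge1$ and $q\ge2$ be integers, and let $n=2\cdot3^J$. On each of $\sN_n,\sA_n,\sF_n,\sL_n$ there is an affine game, with at most $q+1$ links per edge, in which some link switches $q^J$ times.
\end{proposition}

We shall use the following observation twice. Let $\psi$ be a convex piecewise affine function that vanishes on $(-\infty,0]$. It can be written as
\begin{equation}\label{eq:bundle}
\psi(t)=\sum_i\frac{(t-b_i)^+}{a_i},\qquad a_i>0,\quad b_i\ge0,
\end{equation}
with one term for each kink. So $\psi(t)$ is the total load of parallel links with costs $a_ix+b_i$ when their equilibrium cost is $t$.

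\subsection{Nested graphs}

Here we iterate an oscillating bridge like the one in \citet[Proposition~5.1]{CDS}, using affine links only.

\begin{proof}[Proof of Proposition~\ref{pr:lower} for $\sN_n$]
We construct a game on $\sN_j$, with all slopes positive, in which a link switches $q^j$ times. On $\sN_0$ take two links with costs $x$ and $x+1$.

Suppose that a link of the game $\Gamma$ switches $r$ times, at demands $\mu_0<\dots<\mu_r$. Let $\lambda_\Gamma$ be the equilibrium cost of $\Gamma$. For $i=1,\dots,q+1$ let $\xi_i$ be alternately $\mu_0$ and $\mu_r$. For large $S$, let $c$ and $\hat c$ be the piecewise affine functions that vanish at $0$ and interpolate
\[
c(iS+\xi_i)=S\sqrt i,\qquad \hat c(iS)=S\sqrt i+\lambda_\Gamma(\xi_i),
\]
with their last pieces extended to infinity. As $S\to\infty$ their slopes tend to $\sqrt i-\sqrt{i-1}$. So both are increasing and concave. By \eqref{eq:bundle}, applied to the inverse, each is the equilibrium cost of $q+1$ parallel affine links.

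In the Wheatstone graph put $c$ on $Op$ and $p'D$, put $\hat c$ on $Op'$ and $pD$, and put $\Gamma$ on the bridge from $p$ to $p'$. At demand $2iS+\xi_i$, send $iS$ along each outer route and $\xi_i$ through $\Gamma$. All three routes cost $2S\sqrt i+\lambda_\Gamma(\xi_i)$, so this is the equilibrium. The flow through $\Gamma$ is continuous in the demand and determines the loads inside $\Gamma$. It runs $q$ times between $\mu_0$ and $\mu_r$, so the link now switches $qr$ times.
\end{proof}

\subsection{From circuits to games}

For the other three families it is enough to build circuits.

\begin{lemma}\label{le:bias}
Consider a circuit on $\sA_n$, $\sF_n$ or $\sL_n$ in which every bridge has a convex or concave law with fewer than $q$ kinks, and all other laws are linear. Suppose that, in $r+1$ states with increasing flow values, the tension of one bridge is alternately below and above a kink of its law. Then there is an affine game on the same graph, with at most $q$ links per edge, in which some link switches $r$ times.
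\end{lemma}

\begin{proof}
Orient each bridge so that its law is convex. Orient the other edges away from $O$ and towards $D$ in the natural way; in $\sA_n$ both $c_{j-1}$ and $y_j$ point to $c_j$. Whatever the directions of the bridges, the result is acyclic, and every edge lies on a directed $O$--$D$ path.

So there is an $O$--$D$ flow $x^0$ which is so large on every edge that adding it makes all flows positive, both in the given states and at the kinks of the laws. There are also potentials $T^0$ whose tensions $t_e^0$ are so large that the shifted laws $\hat\varphi_e(t)=x_e^0+\varphi_e(t-t_e^0)$ satisfy $\hat\varphi_e(0)\le0$. Write $\hat\varphi_e^{\,+}$ in the form \eqref{eq:bundle}, and replace $e$ by the corresponding links. There are at most $q$ of them.

Add $T^0$ to one of the given states. If the tension of $e$ is now $t$, give its $i$th link the load $(t-b_i)^+/a_i$. These loads form a flow, whose value is the old one plus that of $x^0$. Every link costs at least its tension, with equality when it is used. So the flow is an equilibrium. The link that corresponds to the distinguished kink switches $r$ times.
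\end{proof}

\subsection{A sawtooth with many teeth}

Each bridge of $\sF_n$, $\sL_n$ or $\sA_n$ will carry out one of the following homeomorphisms of the plane. A \emph{vertical bend} is a map $(u,z)\mapsto(u,g(z))$, where $g$ is a convex or concave law. A \emph{horizontal bend} is a map $(u,z)\mapsto(u+h(z),z)$, where $h$ is piecewise affine and is convex or concave. Its \emph{strength} is the Lipschitz constant of $h$. In both cases we require fewer than $q$ kinks. A \emph{tilt} of slope $s$ is the map $(u,z)\mapsto(u,z+su)$.

A \emph{vertical program} is a composition of tilts and vertical bends, and a \emph{horizontal program} is a composition of tilts and horizontal bends. Let $r_j(u)$ be the fractional part of $q^ju$, and put
\[
U=\Bigl\{\frac{2i+1}{4q^J}:0\le i<2q^J\Bigr\}.
\]
Along $U$ the function $r_J$ alternates between $1/4$ and $3/4$.

\begin{lemma}\label{le:saw}
For every $\kappa>0$ there are $\alpha>0$, a vertical program and a horizontal program, each with at most $2\cdot3^J-2$ bends, that map $(u,0)$ to $(u,\alpha r_J(u))$ for all $u\in U$. In the horizontal program every strength is at most $\kappa$, and the absolute slopes of the tilts add up to at most $\kappa$.
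\end{lemma}

\begin{proof}
For $j\le J$ and $u\in U$ the number $q^ju$ is not an integer. So near $U$ the function $r_j$ is locally affine with slope $q^j$. For $j<J$ the digit $d_j=\lfloor qr_j\rfloor$ is locally constant near $U$, and $r_{j+1}=qr_j-d_j$.

Let $\Delta$ be a sum of $q-1$ steep continuous ramps of height $1$, placed at $1/q,\dots,(q-1)/q$. We choose them so that $\Delta(w)=\lfloor qw\rfloor$ near every point $r_j(u)$ with $u\in U$ and $j<J$. The function $\Delta$ has $q-1$ convex kinks and $q-1$ concave kinks.

Put $\alpha_j=\eps^{3^j}$. All estimates below refer to $\eps\downarrow0$, with $q$ and $J$ fixed. For $j\le J$ and any $c=c(\eps)=O(\alpha_j)$, we construct a program $P_j(c)$ of either kind. It has at most $2\cdot3^j-2$ bends and at most $3^j$ tilts, and all slopes of tilts and all strengths are $O(\eps)$. Whenever $u=u(\eps)$ tends to a point of $U$ and $z=z(\eps)=O(\alpha_j)$, it satisfies
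\begin{equation}\label{eq:program}
P_j(c)(u,z)=(u,\,z+c\,r_j(u))\quad\text{for all small }\eps.
\end{equation}
The lemma follows by taking $P_J(\alpha_J)$ with $\eps$ small.

The program $P_0(c)$ is a tilt. For the step from $j$ to $j+1$, write $a=\alpha_j$, $r=r_j(u)$ and $d=d_j(u)$. Now $c$ and $z$ are $O(a^3)$.

\emph{Vertical case.} Apply $P_j(a)$, then the map $g(\zeta)=\zeta-c\Delta(\zeta/a)$ to the second coordinate, and then $P_j(cq-a)$. Since $(z+ar)/a=r+o(1)$, the second coordinate takes the values
\[
z+ar,\qquad z+ar-cd,\qquad z+c(qr-d).
\]
This is \eqref{eq:program} for $j+1$. The slopes of $g$ are $1+O(a^2)$, so $g$ is a law. Let $g_1$ be a convex law that has exactly the convex kinks of $g$, with the same ratios of slopes. Then $g\circ g_1^{-1}$ is concave, so $g$ amounts to two bends.

\emph{Horizontal case.} Put $t=c/(2aq^j)=O(a^2)$, and let $\zeta$ denote the current second coordinate. We apply five maps, shown here with their results:
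\[
\begin{array}{ll}
P_j(a)&(u,\ z+ar),\\
\text{add }t\Delta(\zeta/a)\text{ to the first coordinate}&(u+td,\ z+ar),\\
P_j(-2a)&(u+td,\ z-ar-cd),\\
\text{subtract }t\Delta(-\zeta/a)\text{ from the first coordinate}\qquad&(u,\ z-ar-cd),\\
P_j(a+cq)&(u,\ z+c(qr-d)).
\end{array}
\]
In the third line we used $r_j(u+td)=r+q^jtd$. The function $\Delta$ is the sum of a convex and a concave function with $q-1$ kinks each. So the second and fourth maps each amount to two bends, of strength $O(t/a)=O(\eps)$.

In both cases the number of bends grows from $B$ to at most $3B+4$, which gives the stated count.
\end{proof}

\subsection{Double fans and ladders}

\begin{proof}[Proof of Proposition~\ref{pr:lower} for $\sF_n$ and $\sL_n$]
Take the vertical program of Lemma~\ref{le:saw}, and pad it with identity maps so that it has $n-1$ bends. On the input $(u,0)$ it computes
\[
z_1=s_1u,\qquad z_j=s_ju+g_{j-1}(z_{j-1})\quad(2\le j\le n),
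\]
and $z_n=\alpha r_J(u)$ for $u\in U$. Let $g_n$ be a convex law whose only kink is $\alpha/2$, and put $g_0=g_{n+1}=0$. For small $\delta>0$ define $\theta_0=1/2$ and $\theta_j=\theta_{j-1}-\delta^js_j$. These numbers lie in $(0,1)$. Put $G_j(t)=\delta^{j+1}g_j(t/\delta^j)$.

On $\sF_n$ give the edge $Ov_j$ the law $(1-\theta_j)t$ and the edge $v_jD$ the law $\theta_jt$. Give the bridge from $v_j$ to $v_{j-1}$ the law $G_j$. In the state with $T_D=u$, let $X_j$ be the potential of $v_j$, and let $t_j$ and $y_j$ be the tension and the flow of the $j$th bridge. With $y_0=y_{n+1}=0$, conservation of flow gives
\begin{equation}\label{eq:fan}
X_j=\theta_ju+y_j-y_{j+1},\qquad t_j=X_{j-1}-X_j,\qquad y_j=G_j(t_j).
\end{equation}

On $\sL_n$ put $p_0=p'_0=O$ and $p_{n+1}=p'_{n+1}=D$. Give $p_jp_{j+1}$ the law $t/(1-\theta_j)$ and $p'_jp'_{j+1}$ the law $t/\theta_j$. Give the bridge from $p_j$ to $p'_j$ the law $G_j^{-1}$. In the state of flow value $u$, let $X_j$ be the flow on $p_jp_{j+1}$, and now let $t_j$ be the flow and $y_j$ the tension of the $j$th bridge. Comparing the two rails gives $y_{j+1}-y_j=\theta_j(u-X_j)-(1-\theta_j)X_j$. So \eqref{eq:fan} holds again.

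In both cases the numbers $\zeta_j=t_j/\delta^j$ satisfy
\[
\zeta_j=s_ju+g_{j-1}(\zeta_{j-1})-2\delta g_j(\zeta_j)+\delta^2g_{j+1}(\zeta_{j+1}).
\]
The $g_j$ are Lipschitz. Induction on $j$ therefore gives $\|\zeta-z\|_\infty\le C\delta(1+\|\zeta\|_\infty)$, with $C$ independent of $\delta$. Hence $\zeta\to z$ as $\delta\downarrow0$. For small $\delta$, the value $\zeta_n$ is alternately below and above $\alpha/2$ as $u$ runs through the $2q^J$ points of $U$. The flow value increases with $u$, so Lemma~\ref{le:bias} applies.
\end{proof}

\subsection{Arm towers}

A level of an arm tower acts on potential and flow by a map that preserves area. This is why horizontal programs are needed. For $d=(\rho,1)$ with $\rho>0$, a \emph{shear} with direction $d$ and profile $h$ is the map
\[
P\mapsto P+h(\det(d,P))\,d,\qquad \det(d,P)=\rho i-v\ \text{ for }P=(v,i).
\]
We require $h$ to be piecewise affine with fewer than $q$ kinks, and convex or concave. The strength of the shear is the Lipschitz constant of $h$.

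A state of a circuit on $\sA_n$ restricts to a state on each $\sA_j\subset\sA_n$. Let $P_j$ be the pair formed by the potential of $c_j$ and the flow value of this restriction.

\begin{lemma}\label{le:shear}
For every $n$ there is $\kappa_n>0$ with the following property. Let $S_1,\dots,S_n$ be shears of strength at most $\kappa_n$, with profiles $h_j$ and directions $d_j=(\rho_j,1)$, where $\rho_j\in[\frac12,\frac32]$. Then there is a circuit on $\sA_n$, with laws as in Lemma~\ref{le:bias} and with the identity law on $Oc_0$, such that in every state
\[
P_j=E_jS_j\cdots S_1(P_0)
\]
for fixed invertible matrices $E_j$. The tension of the $j$th bridge is a strictly increasing function of $\det(d_j,S_{j-1}\cdots S_1(P_0))$, and this function maps the kinks of $h_j$ to the kinks of the law of the bridge.
\end{lemma}

\begin{proof}
Consider one level. Give $Oy_j$ and $y_jc_j$ the identity law, and give $c_{j-1}c_j$ the law $t/\rho$. Write $P_{j-1}=(v,i)$, $d=(\rho,1)$ and $w=\rho i-v$. Let $f$ and $t$ be the flow and the tension of the bridge from $c_{j-1}$ to $y_j$. Then $T_{c_j}=v+\rho(i-f)=2T_{y_j}+f$, and the new flow value is $i+T_{y_j}$. Hence
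\[
2t=w-(1+\rho)f,\qquad
P_j=B_\rho\Bigl(P_{j-1}-\frac f2\,d\Bigr),\qquad
B_\rho=\begin{pmatrix}1&\rho\\ \frac12&1+\frac\rho2\end{pmatrix}.
\]

Let $h$ be a profile of strength less than $1/(4(1+\rho))$. We prescribe
\[
f=\frac{w}{2(1+\rho)}-2h(w).
\]
Every slope $\sigma$ of this function of $w$ lies in $(0,1/(1+\rho))$. So $t$ is a law as a function of $w$, and $f$ is a law as a function of $t$, which we take as the law of the bridge. Its slopes are $2\sigma/(1-(1+\rho)\sigma)$, which is increasing in $\sigma$. Thus it is convex or concave, and its kinks correspond to those of $h$.

Moving along $d$ does not change $w$. Therefore $P_j=R_\rho(P_{j-1}+h(w)d)$, where $R_\rho$ is the linear map $P\mapsto B_\rho\bigl(P-\det(d,P)\,d/(4(1+\rho))\bigr)$. Explicitly,
\[
R_\rho=\begin{pmatrix}\dfrac{2+3\rho}{2+2\rho}&\dfrac{\rho(2+\rho)}{2+2\rho}\\[2ex] \dfrac34&1+\dfrac\rho4\end{pmatrix}.
\]
This matrix has positive entries and determinant $1$, and it does not depend on $h$.

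Put $E_0=I$. Define $\sigma_j,\rho'_j>0$ and $E_j$ recursively by $E_{j-1}d_j=\sigma_j(\rho'_j,1)$ and $E_j=R_{\rho'_j}E_{j-1}$. Since $\det E_{j-1}=1$, the map $E_{j-1}S_jE_{j-1}^{-1}$ is the shear with direction $(\rho'_j,1)$ and profile $w\mapsto\sigma_jh_j(\sigma_jw)$. The numbers $\sigma_j$ and $\rho'_j$ depend only on $(\rho_1,\dots,\rho_n)$, and they are continuous on a compact set. So for small $\kappa_n$ this profile has strength less than $1/(4(1+\rho'_j))$. Use it at level $j$, with $\rho=\rho'_j$. The formula for $P_j$ follows by induction. The variable $w$ of level $j$ equals $\det(d_j,S_{j-1}\cdots S_1(P_0))/\sigma_j$, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:lower} for $\sA_n$]
Take the horizontal program of Lemma~\ref{le:saw} with $\kappa=\min(\kappa_n,\frac12)$. Pad it to $n-1$ bends, and append a bend of strength at most $\kappa$ whose only kink is $\alpha/2$.

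Move all tilts to the end of the program by conjugation. A bend with function $h$, preceded by tilts of total slope $s$, becomes
\[
(u,z)\mapsto(u,z)+h(z+su)\,(1,-s).
\]
In the coordinates $(v,i)=(u-z,u)$ this is the shear with profile $h$ and direction $d=(1+s,1)$, because $\det(d,P)=z+su$. As $|s|\le\frac12$, Lemma~\ref{le:shear} gives a circuit.

The input $(u,0)$ corresponds to the state with $P_0=(u,u)$. For $u\in U$ the argument of the last profile is $\alpha r_J(u)$. So the tension of the last bridge is alternately below and above its kink. The map $u\mapsto P_n$ is continuous and injective, and its values lie on the graph of a law. Hence the flow value is strictly monotone in $u$, and Lemma~\ref{le:bias} applies.
\end{proof}

\subsection{Kinks of the price of anarchy}

A breakpoint need not be a kink of $\lambda$. The next lemma removes this difficulty.

\begin{lemma}\label{le:kinks}
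If a link $e$ of an affine game switches $r$ times, then after $a_e$ is replaced by $a_e+h$, for a suitable $h\ge0$, the function $\PoA$ has at least $(r-2)/6$ kinks.
\end{lemma}

\begin{proof}
Let $V_h$ and $x_e^h$ be the value function and the load of $e$ in the modified game. Testing each minimizer in the other problem gives, for $h>0$,
\[
\tfrac12x_e^h(\mu)^2\le\frac{V_h(\mu)-V_0(\mu)}h\le\tfrac12x_e^0(\mu)^2 .
\]
As $h\downarrow0$, every cluster point of the equilibria is an equilibrium of the original game. So $x_e^h\to x_e^0$, and the quotient tends to $(x_e^0)^2/2$.

Let $K$ be the largest number of kinks of $V_h'$ over $h\ge0$, which we may assume to be finite. Each quotient is a polynomial of degree at most $2$ on each of at most $2K+1$ intervals. Passing to a subsequence, the same holds for the continuous limit. A quadratic cannot be alternately zero and positive at four points. So each closed interval contains at most three of the $r+1$ switching demands, and $r+1\le3(2K+1)$.
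\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Theorem~\ref{th:upper} shows that (c) implies (a), and (a) implies (b) because kinks are breakpoints.

Suppose that (c) fails, and fix $J$. Some $G\in\cC$ has one of the four graphs with $n=2\cdot3^J$ as a minor. Transfer the game of Proposition~\ref{pr:lower} to $G$. To do so, put two opposite links of zero cost on each contracted edge, and reverse all links if the terminals were exchanged. The equilibrium loads of the original links do not change. By Lemma~\ref{le:kinks}, for every $q\ge2$ there is an affine game on $G$ with at most $(q+1)|E(G)|$ links whose $\PoA$ has at least $(q^J-2)/6$ kinks. Letting $q\to\infty$ rules out every polynomial of degree less than $J$. Since $J$ is arbitrary, (b) fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gap}(a)]
For every $J$ the class contains one of the four graphs with $n=2\cdot3^J$, and this graph has at most $4n+1$ edges. Take $q=3^J$. Proposition~\ref{pr:lower} and Lemma~\ref{le:kinks} give a game with at most $(3^J+1)(8\cdot3^J+1)\le12\cdot9^J$ links and at least $(3^{J^2}-2)/6$ kinks. It remains to choose $J=\lfloor\log_9(m/12)\rfloor$.
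\end{proof}

\section{Examples and sharpness of the gap}\label{se:examples}

\begin{remark}\label{re:fill}
An affine game has finitely many breakpoints, and adding links with a sufficiently large constant cost destroys none of them. So, when bounding the number of breakpoints on a graph, we may add such links until every edge carries one.
\end{remark}

\begin{example}
Each of the four graphs with index $k$ has a path with at least $k$ edges and has at least $k$ independent cycles. So every class with bounded path length, and every class with bounded cycle rank, has polynomially many breakpoints. This includes all graphs with a vertex cover of bounded size, with any choice of terminals.
\end{example}

\begin{example}
Take a wheel with at least four outer vertices and any two terminals. After the edge $OD$ is removed, if present, the graph is rigid. A path uses at most two spokes and at most four outer edges at the terminals, so its weight is at most $6$. By Lemma~\ref{le:rigid} and the proof of Theorem~\ref{th:upper}, circuits on arbitrary series and parallel compositions of wheels have polynomial complexity, with one common exponent. By Remark~\ref{re:fill} and Lemma~\ref{le:limit}, the number of breakpoints on any fixed such graph is $O(m^\gamma)$ for that exponent $\gamma$. The proof of Theorem~\ref{th:main} then bounds the Wheatstone number of the whole class, so the class has polynomially many breakpoints.

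By contrast, the ladders $\sL_k$ are outerplanar and have smaller treewidth than wheels, but they carry games with $m^{\Omega(\log m)}$ kinks. The position of the terminals matters: a $2\times k$ grid whose terminals are the ends of its first rung is series-parallel.
\end{example}

\begin{proof}[Proof of Theorem~\ref{th:gap}(b)]
The class is closed under minors and contains every $\sF_k$. Consider an affine game with $m$ links on one of its graphs, and discard the unused vertices. By Remark~\ref{re:fill} we may assume, at the price of $O(m)$ more links, that the underlying graph is $\sF_n$ with $n=O(m)$, possibly with the edge $OD$. Parallel compositions are handled as in Theorem~\ref{th:upper}. By Lemma~\ref{le:limit} it is therefore enough to show that a circuit of size $M$ on $\sF_n$ has complexity $M^{O(\log M)}$.

Let $f_j$ be the flow from $v_j$ to $v_{j+1}$. In the state with $T_D=u$, the sequence
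\[
0,\ T_{v_0},\ f_0,\ T_{v_1},\ f_1,\ \dots,\ T_{v_n},\ 0
\]
satisfies \eqref{eq:chain}. At a bridge the law is the inverse of the law of that edge. At $v_j$ it is $\eta\mapsto\varphi_{Ov_j}(\eta)-\varphi_{v_jD}(u-\eta)$, whose thresholds are affine in $u$.

For an interval $I$ of indices, let $\Pi_I(u)$ be the set of patterns on $I$ of all solutions of the equations \eqref{eq:chain} with index in $I$. By Lemma~\ref{le:chain}, $|\Pi_I(u)|\le Q$ with $Q=6M^4$. The pairs $(\eta,u)$ with a given pattern form a convex set. So each pattern belongs to $\Pi_I(u)$ for an interval of values of $u$. Put $\pi(I)=|\bigcup_u\Pi_I(u)|$. For a single index, $\pi(I)\le(2M+1)^2$.

Split $I$ into halves $I_1$ and $I_2$. The ends of the intervals attached to their patterns divide the $u$-axis into at most $5(\pi(I_1)+\pi(I_2))$ points and open intervals. On each of these, $\Pi_{I_1}(u)$ and $\Pi_{I_2}(u)$ are constant, and $\Pi_I(u)$ is contained in their product. Hence
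\[
\pi(I)\le10\,Q^2\max\{\pi(I_1),\pi(I_2)\}.
\]
There are $2n+1\le M$ indices, so $M^{O(\log M)}$ patterns occur in all. The states of the circuit with a given pattern form a convex set. They therefore correspond to an interval of values of $u$, on which the state is affine. The ends of these intervals give an adapted set.
\end{proof}

\section{List of symbols}

\begin{tabular}{ll}
$O,D$ & origin and destination\\
$m$, $M$ & number of links; number of thresholds or affine pieces\\
$\mu$, $\lambda$, $\tau_e$ & demand, equilibrium cost, equilibrium cost of link $e$\\
$V$, $\widetilde V$ & values of the equilibrium and optimum problems\\
$\sN_k,\sA_k,\sF_k,\sL_k$ & nested graph, arm tower, double fan, ladder\\
$\omega(G)$ & Wheatstone number\\
$H^+$ & $H$ with the edge $OD$ added\\
$T_v$, $t_e$, $\varphi_e$ & potential, tension and law in a circuit\\
$r_j(u)$ & fractional part of $q^ju$
\end{tabular}

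\begin{thebibliography}{}

\bibitem[Beckmann et~al.(1956)]{BMW}
Beckmann, M.~J., McGuire, C., and Winsten, C.~B. (1956). \emph{Studies in the Economics of Transportation}. Yale University Press.

\bibitem[Bennett(1989)]{Be}
Bennett, C.~H. (1989). Time/space trade-offs for reversible computation. \emph{SIAM J. Comput.}, 18:766--776.

\bibitem[Carstensen(1983)]{Ca}
Carstensen, P.~J. (1983). \emph{The Complexity of Some Problems in Parametric Linear and Combinatorial Programming}. PhD thesis, University of Michigan.

\bibitem[Colini-Baldeschi et~al.(2020)]{CCMS}
Colini-Baldeschi, R., Cominetti, R., Mertikopoulos, P., and Scarsini, M. (2020). When is selfish routing bad? The price of anarchy in light and heavy traffic. \emph{Oper. Res.}, 68:411--434.

\bibitem[Cominetti et~al.(2024a)]{CDS}
Cominetti, R., Dose, V., and Scarsini, M. (2024a). The price of anarchy in routing games as a function of the demand. \emph{Math. Program.}, 203:531--558. Statement numbers refer to arXiv:1907.10101.

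\bibitem[Cominetti et~al.(2024b)]{CDS2}
Cominetti, R., Dose, V., and Scarsini, M. (2024b). Phase transitions of the price-of-anarchy function in multi-commodity routing games. \emph{Transportation Res. Part B}, 182. arXiv:2305.03459.

\bibitem[D'Ambrosio(2026)]{DA}
D'Ambrosio, I. (2026). An exact counterexample to affine-like price-of-anarchy shape in quartic BPR routing. arXiv:2609.26179.

\bibitem[Duffin(1965)]{Du}
Duffin, R.~J. (1965). Topology of series-parallel networks. \emph{J. Math. Anal. Appl.}, 10:303--318.

\bibitem[Fiorini et~al.(2021)]{FHJM}
Fiorini, S., Huynh, T., Joret, G., and Muller, C. (2021). Unavoidable minors for graphs with large $\ell_p$-dimension. \emph{Discrete Comput. Geom.}, 66. arXiv:1904.02951.

\bibitem[Gusfield(1980)]{Gu}
Gusfield, D. (1980). \emph{Sensitivity Analysis for Combinatorial Optimization}. PhD thesis, University of California, Berkeley.

\bibitem[Huynh et~al.(2022)]{HJMSW}
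Huynh, T., Joret, G., Micek, P., Seweryn, M.~T., and Wollan, P. (2022). Excluding a ladder. \emph{Combinatorica}, 42. arXiv:2002.00496.

\bibitem[Klimm and Warode(2022)]{KW}
Klimm, M. and Warode, P. (2022). Parametric computation of minimum-cost flows with piecewise quadratic costs. \emph{Math. Oper. Res.}, 47:812--846.

\bibitem[Kozlov et~al.(1980)]{KTK}
Kozlov, M.~K., Tarasov, S.~P., and Khachiyan, L.~G. (1980). The polynomial solvability of convex quadratic programming. \emph{USSR Comput. Math. Math. Phys.}, 20:223--228.

\bibitem[Milchtaich(2006)]{Mi}
Milchtaich, I. (2006). Network topology and the efficiency of equilibrium. \emph{Games Econom. Behav.}, 57:321--346.

\bibitem[Mulmuley and Shah(2001)]{MS}
Mulmuley, K. and Shah, P. (2001). A lower bound for the shortest path problem. \emph{J. Comput. System Sci.}, 63:253--267.

\bibitem[O'Hare et~al.(2016)]{OCW}
O'Hare, S.~J., Connors, R.~D., and Watling, D.~P. (2016). Mechanisms that govern how the price of anarchy varies with travel demand. \emph{Transportation Res. Part B}, 84:55--80.

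\bibitem[Rockafellar(1984)]{Ro}
Rockafellar, R.~T. (1984). \emph{Network Flows and Monotropic Optimization}. Wiley.

\bibitem[Roughgarden and Tardos(2002)]{RT}
Roughgarden, T. and Tardos, \'E. (2002). How bad is selfish routing? \emph{J. ACM}, 49:236--259.

\bibitem[Tutte(1966)]{Tu}
Tutte, W.~T. (1966). \emph{Connectivity in Graphs}. University of Toronto Press.

\bibitem[Verbree and Cherukuri(2023)]{VC}
Verbree, J. and Cherukuri, A. (2023). Wardrop equilibrium and Braess's paradox for varying demand. arXiv:2310.04256.

\bibitem[Wang et~al.(2026)]{WSW}
Wang, J., Shao, H., and Wu, T. (2026). Regularity of the price of anarchy in routing games over the multivariate demand space. arXiv:2610.16185.

\bibitem[Youn et~al.(2008)]{YGJ}
Youn, H., Gastner, M.~T., and Jeong, H. (2008). Price of anarchy in transportation networks: Efficiency and optimality control. \emph{Phys. Rev. Lett.}, 101:128701.

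\bibitem[Zadeh(1973)]{Za}
Zadeh, N. (1973). A bad network problem for the simplex method and other minimum cost flow algorithms. \emph{Math. Programming}, 5:255--266.

\end{thebibliography}

\end{document}
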